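# A SHORT PROOF OF THE EIGENVALUE CHARACTERIZATION OF THE UNBALANCED PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang, Shen, and Ying showed that the unbalanced orthogonal Procrustes problem has the same optimal value as an eigenvalue minimization, and that each of its global minimizers solves an eigenvector-dependent nonlinear eigenvalue problem. We prove their theorem in full by using one completion of a square twice. The argument rests only on the spectral theorem. It calls on neither von Neumann's trace inequality nor Fan's trace minimization principle, and it estimates no singular values. The same identity gives a short proof of their convergence theorem for the self-consistent field (SCF) iteration. The isolation hypothesis for convergence of the whole sequence is retained, but the eigenvalue gap can be dropped when the linear term has full column rank.

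**Key words.** Procrustes problem, nonlinear eigenvalue problem, polar decomposition, self-consistent field iteration

**AMS subject classifications.** 15A42, 65F15, 65H17, 90C30

## 1. Introduction

Let $1\le \ell\le n$, and let $\mathbb O^{n\times \ell}$ be the set of real $n\times\ell$ matrices with orthonormal columns. For data $C\in\mathbb R^{m\times n}$ and $D\in\mathbb R^{m\times \ell}$, the orthogonal Procrustes problem asks for an $X\in\mathbb O^{n\times\ell}$ that makes $\|CX-D\|_F^2$ smallest. Up to an additive constant, it is the case $A=C^{\mathrm T}C$, $B=-C^{\mathrm T}D$ of

$$\min_{X\in\mathbb O^{n\times\ell}}\big\{f(X):=\operatorname{trace}(X^{\mathrm T}AX)+2\operatorname{trace}(X^{\mathrm T}B)\big\}.\tag{1.1}$$

We allow any symmetric $A\in\mathbb R^{n\times n}$ and any $B\in\mathbb R^{n\times\ell}$.

The problem occurs in multivariate analysis [5] and feature extraction [14]. When $\ell=n$, a polar decomposition solves it. When $\ell<n$, it is called unbalanced. Optimality conditions for this case appear in [2, 3], and Shu [11] recently showed that it is NP-hard.

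Zhang, Yang, Shen, and Ying [13] approached (1.1) through

$$E(X):=A+XB^{\mathrm T}+BX^{\mathrm T},\qquad \varphi(X):=\sum_{i=1}^{\ell}\lambda_i(E(X)),\tag{1.2}$$

where the eigenvalues are in increasing order. Their main result [13, Theorem 3.3] says that $\varphi$ and $f$ have the same minimum, and that every global minimizer $X$ of $f$ is an eigenbasis for the $\ell$ smallest eigenvalues of $E(X)$. They solve this eigenvector-dependent nonlinear eigenvalue problem (NEPv) by an SCF iteration, whose convergence is the subject of [13, Theorem 4.3].

Their proof of the main result combines four tools: von Neumann's trace inequality, the solution of the balanced problem by the SVD, a bound on the singular values of $X^{\mathrm T}Z$ for $X,Z\in\mathbb O^{n\times\ell}$, and Fan's principle [4] with its equality case. Later work has enlarged the class of objectives. Wang, Zhang, and Li [12, Theorems 2.2–2.4] treat trace ratios, again by von Neumann's inequality. Li [7] builds a general framework that draws on trace-norm inequalities, and Lu and Li [8] determine local convergence rates.

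In this paper we (i) replace all four tools by a single identity with a one-line proof, (ii) describe all minimizers of $\varphi$, and (iii) deduce the convergence theorem under weaker hypotheses. The observation behind (i) is that both halves of an SCF step, computing an eigenspace and choosing its basis, are polar decompositions. The decrease in each half is therefore a perfect square.

Several ingredients are borrowed. The idea of comparing $\varphi(X)$ with $f$ at a suitably rotated eigenbasis is from [13]. The identity itself is known as an error formula for polar factors; see Hu and Ye [6, Lemma A.2]. The link between spectral projectors and the polar factor of a shifted symmetric matrix underlies spectral divide and conquer [10], and the resulting form (3.4) of Fan's principle has close relatives in Hartree–Fock theory [1]. Our contribution is to show that this one identity carries both theorems.

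Section 2 gives the identity, and section 3 proves the main theorem. The SCF iteration is analyzed in section 4, and section 5 concludes.

**Notation.** We write $\mathcal R(M)$ for the range of $M$, and $M\succeq0$ if $M$ is symmetric positive semidefinite. For a symmetric $M\in\mathbb R^{n\times n}$, we call $Y\in\mathbb O^{n\times\ell}$ a *lowest eigenbasis* of $M$ if $MY=Y\Psi$, where $\Psi$ has the eigenvalues $\lambda_1(M),\dots,\lambda_\ell(M)$. Whenever $MY=Y\Psi$, the eigenvalues of $\Psi=Y^{\mathrm T}MY$ are $\ell$ of those of $M$, counted with multiplicity. The definition is thus equivalent to

$$MY=Y(Y^{\mathrm T}MY),\qquad \operatorname{trace}(Y^{\mathrm T}MY)=\sum_{i=1}^{\ell}\lambda_i(M).\tag{1.3}$$

## 2. Optimality of the polar factor

Every real square matrix $M$ has a polar decomposition $M=QS$ with $Q$ orthogonal and $S\succeq0$. Indeed, $S=(M^{\mathrm T}M)^{1/2}$ satisfies $\|S\boldsymbol v\|_2=\|M\boldsymbol v\|_2$ for all $\boldsymbol v$. Hence $S\boldsymbol v\mapsto M\boldsymbol v$ is a well-defined isometry on $\mathcal R(S)$, and it extends to an orthogonal $Q$.

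**Lemma 2.1.** *Let $U,V\in\mathbb O^{n\times p}$, and let $S\succeq0$ be of order $p$. Then*

$$2\operatorname{trace}\big((V-U)^{\mathrm T}VS\big)=\|(U-V)S^{1/2}\|_F^2 .$$

*In particular, the left side is nonnegative, and if it vanishes, then $US=VS$.*

*Proof.* Since $U^{\mathrm T}U=V^{\mathrm T}V=I_p$, both sides expand to $2\operatorname{trace}(S)-2\operatorname{trace}(U^{\mathrm T}VS)$. ∎

## 3. The eigenvalue minimization

### 3.1. The associated NEPv

For $X,Y\in\mathbb O^{n\times\ell}$, expanding (1.2) gives

$$\operatorname{trace}(Y^{\mathrm T}E(X)Y)=f(Y)+2\operatorname{trace}\big((X-Y)^{\mathrm T}YY^{\mathrm T}B\big).\tag{3.1}$$

In particular, $\operatorname{trace}(X^{\mathrm T}E(X)X)=f(X)$.

We call $Y$ a *successor* of $X$ if $Y$ is a lowest eigenbasis of $E(X)$ and $-Y^{\mathrm T}B\succeq0$. A successor always exists: take any lowest eigenbasis $Z$ and a polar decomposition $Z^{\mathrm T}B=QS$, and put $Y=-ZQ$.

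**Lemma 3.1.** *Let $Y$ be a successor of $X\in\mathbb O^{n\times\ell}$. Then*

$$f(Y)\le\varphi(X)\le f(X).\tag{3.2}$$

*If $\varphi(X)=f(X)$, then $X$ is a lowest eigenbasis of $E(X)$.*

*Proof.* Put $S=-Y^{\mathrm T}B\succeq0$. The left side of (3.1) is $\varphi(X)$, so Lemma 2.1 gives

$$\varphi(X)-f(Y)=2\operatorname{trace}\big((Y-X)^{\mathrm T}YS\big)=\|(X-Y)S^{1/2}\|_F^2.\tag{3.3}$$

Next we apply the same lemma to the reflections $U=I_n-2XX^{\mathrm T}$ and $V=I_n-2YY^{\mathrm T}$. The matrix $N=E(X)-\lambda_\ell(E(X))I_n$ is negative semidefinite on its invariant subspace $\mathcal R(Y)$ and positive semidefinite on $\mathcal R(Y)^\perp$. Hence $G:=VN\succeq0$ and $VG=N$. Since $V-U=2(XX^{\mathrm T}-YY^{\mathrm T})$ has trace zero, the shift cancels and

$$f(X)-\varphi(X)=\tfrac12\operatorname{trace}\big((V-U)^{\mathrm T}VG\big)=\|(XX^{\mathrm T}-YY^{\mathrm T})G^{1/2}\|_F^2.\tag{3.4}$$

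This proves (3.2).

If (3.4) vanishes, then $UG=VG=N$, so $UN=G$ is symmetric. Thus $U$ commutes with $N$; that is, $XX^{\mathrm T}$ commutes with $E(X)$. So $\mathcal R(X)$ is invariant under $E(X)$, and $\operatorname{trace}(X^{\mathrm T}E(X)X)=f(X)=\varphi(X)$. This is (1.3). ∎

The main theorem of [13] follows at once.

**Theorem 3.2** ([13, Theorem 3.3]). *For every symmetric $A\in\mathbb R^{n\times n}$ and every $B\in\mathbb R^{n\times\ell}$,*

$$\min_{X\in\mathbb O^{n\times\ell}}\sum_{i=1}^{\ell}\lambda_i(E(X))=\min_{X\in\mathbb O^{n\times\ell}}f(X).$$

*Every global minimizer $X_{\rm opt}$ of (1.1) attains the minimum on the left and satisfies*

$$E(X_{\rm opt})X_{\rm opt}=X_{\rm opt}\Psi_{\rm opt},$$

*where the eigenvalues of $\Psi_{\rm opt}$ are the $\ell$ smallest eigenvalues of $E(X_{\rm opt})$, and $\operatorname{trace}(\Psi_{\rm opt})=f(X_{\rm opt})$.*

*Proof.* A global minimizer $X_{\rm opt}$ exists by compactness. By (3.2), $f(X_{\rm opt})\le\varphi(X)\le f(X)$ for every $X$. Taking $X=X_{\rm opt}$ gives $\min\varphi=\varphi(X_{\rm opt})=f(X_{\rm opt})$, and the last part of Lemma 3.1 gives the rest. ∎

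*Remark* 3.3. The argument around (3.4) serves only to prove Fan's principle and its equality case, both of which [13] takes as known. For a reader who does the same, the proof of Lemma 3.1 is the single line (3.3).

### 3.2. Minimizers of the eigenvalue sum

The proof of the main theorem is complete. We now ask how far a minimizer of $\varphi$ can be from a minimizer of $f$. The two sets can differ, since $\varphi$ is constant when $B=0$. The next lemma, which is also used in section 4, adapts a calculation that Lu and Li [8, Theorem 3.2] made for two bases of the same subspace.

**Lemma 3.4.** *Let $Y$ be a successor of $X$. If $\varphi(X)=f(Y)$ and $\mathcal R(Y)$ is invariant under $E(Y)$, then $XB^{\mathrm T}=YB^{\mathrm T}$, and so $E(X)=E(Y)$.*

*Proof.* Put $\Delta=X-Y$ and $S=-Y^{\mathrm T}B$. By (3.3), $\Delta S=0$, so

$$W:=(E(X)-E(Y))Y=-\Delta S+B\Delta^{\mathrm T}Y=B\Delta^{\mathrm T}Y.$$

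Both $E(X)$ and $E(Y)$ leave $\mathcal R(Y)$ invariant, so $\mathcal R(W)\subseteq\mathcal R(Y)$. But $Y^{\mathrm T}W=-(\Delta S)^{\mathrm T}Y=0$, and hence $W=0$. Lemma 2.1, with $B^{\mathrm T}B$ in place of $S$, now gives $\|\Delta B^{\mathrm T}\|_F^2=-2\operatorname{trace}(WB^{\mathrm T})=0$. ∎

**Corollary 3.5.** *A matrix $X\in\mathbb O^{n\times\ell}$ is a global minimizer of $\varphi$ if and only if $XB^{\mathrm T}=YB^{\mathrm T}$ for some global minimizer $Y$ of (1.1). If $\operatorname{rank}(B)=\ell$, then $\varphi$ and $f$ have the same global minimizers.*

*Proof.* If such a $Y$ exists, then $E(X)=E(Y)$, so $\varphi(X)=\varphi(Y)=\min\varphi$. Conversely, let $X$ minimize $\varphi$ and let $Y$ be a successor. Then $f(Y)\le\varphi(X)=\min f$, so equality holds and $Y$ is a global minimizer. By Theorem 3.2, Lemma 3.4 applies. Finally, if $\operatorname{rank}(B)=\ell$, then $XB^{\mathrm T}=YB^{\mathrm T}$ forces $X=Y$. ∎

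## 4. Convergence analysis

In our terms, the SCF iteration [13, Algorithm 3.1] starts from any $X_0\in\mathbb O^{n\times\ell}$ and takes $X_{k+1}$ to be any successor of $X_k$. As in [13], the distance between $\mathcal R(X)$ and $\mathcal R(Y)$ is $\|XX^{\mathrm T}-YY^{\mathrm T}\|_2$. Convergence of the subspaces therefore means convergence of $P_k:=X_kX_k^{\mathrm T}$.

**Theorem 4.1.** *Let $X$ be an accumulation point of an SCF sequence $\{X_k\}$, and put $P=XX^{\mathrm T}$.*

(i) *$X$ is a lowest eigenbasis of $E(X)$, and there is a symmetric $\Lambda$ such that*

$$AX+X\Lambda=-B,\qquad X^{\mathrm T}AX+\Lambda=-X^{\mathrm T}B\succeq0.\tag{4.1}$$

(ii) *If $P$ is an isolated accumulation point of $\{P_k\}$, and either $\lambda_{\ell+1}(E(X))>\lambda_\ell(E(X))$ or $\operatorname{rank}(B)=\ell$, then $P_k\to P$.*

(iii) *If $P$ is an isolated accumulation point of $\{P_k\}$ and $\operatorname{rank}(B)=\ell$, then $X_k\to X$.*

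This contains [13, Theorem 4.3]. That theorem assumes the eigenvalue gap in all three parts, and in (iii) it assumes $\operatorname{rank}(B^{\mathrm T}X)=\ell$, which implies $\operatorname{rank}(B)=\ell$. That accumulation points solve the NEPv without a gap is already known from [7].

*Proof.* By (3.2), $f(X_{k+1})\le\varphi(X_k)\le f(X_k)$. As $f$ is bounded, $f(X_k)$ and $\varphi(X_k)$ have a common limit $\nu$. By continuity, every accumulation point $X$ satisfies

$$f(X)=\varphi(X)=\nu,\qquad -X^{\mathrm T}B\succeq0.\tag{4.2}$$

By Lemma 3.1, $X$ is a lowest eigenbasis of $E(X)$. Thus $AX+XB^{\mathrm T}X+B=X\Psi$ with $\Psi$ symmetric, and $\Lambda=B^{\mathrm T}X-\Psi$ satisfies (4.1). This proves (i).

For any two accumulation points $Z$ and $Y$ of $\{X_k\}$, part (i), (4.2), and Lemma 3.4 show that

$$Y\text{ is a lowest eigenbasis of }E(Z)\quad\Longrightarrow\quad ZB^{\mathrm T}=YB^{\mathrm T}.\tag{4.3}$$

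By (i), the premise holds in particular when $\mathcal R(Y)=\mathcal R(Z)$.

For (ii) we argue as Moré and Sorensen do in [9, Lemma 4.10]. Choose $\varepsilon>0$ so that $P$ is the only accumulation point of $\{P_k\}$ in the closed ball of radius $\varepsilon$ about $P$. If $P_k\not\to P$, then by compactness the sequence leaves this ball infinitely often. Hence

$$\|P_k-P\|_2\le\varepsilon<\|P_{k+1}-P\|_2$$

for infinitely many $k$. Along a subsequence of these $k$, $(X_k,X_{k+1})\to(Z,Y)$, where $ZZ^{\mathrm T}=P\ne YY^{\mathrm T}$.

The conditions (1.3) pass to the limit, so $Y$ is a lowest eigenbasis of $E(Z)$. So is $X$, because $\mathcal R(X)=\mathcal R(Z)$. By (4.3), $XB^{\mathrm T}=ZB^{\mathrm T}=YB^{\mathrm T}$, and hence $E(Z)=E(X)$. If the gap is positive, all lowest eigenbases of $E(X)$ have the same range. If $\operatorname{rank}(B)=\ell$, then $Y=X$. Either way $YY^{\mathrm T}=P$, a contradiction.

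For (iii), part (ii) shows that every accumulation point $Z$ of $\{X_k\}$ has $\mathcal R(Z)=\mathcal R(X)$. By (4.3), $ZB^{\mathrm T}=XB^{\mathrm T}$, so $Z=X$. The bounded sequence $\{X_k\}$ has only one accumulation point and therefore converges. ∎

## 5. Conclusions

The eigenvalue sum $\varphi(X)$ lies between the values of $f$ before and after an SCF step, and by (3.3) and (3.4) it differs from each by a perfect square. Both squares come from Lemma 2.1, applied once to two bases and once to the corresponding reflections. This proves the eigenvalue characterization of [13] for all symmetric $A$ and all $B$. The equality cases identify the minimizers of $\varphi$ and, under the hypotheses of Theorem 4.1, give convergence of the iteration. We have not revisited the results of [13] on local minimizers or on the local rate of convergence.
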